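# Independent Data Can Make Renormalization Group Flow Matching Nonlocal in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patchwise generation of a large field is efficient only if small patches determine the velocity. For renormalization group flow matching (RGFM), Masuki and Ashida obtained patches of size $O(\Lambda^{-1}\ln(L/\varepsilon))$ by assuming that the RG flow of a local action stays quasi-local. We show that this assumption can fail for data with no interaction between sites. For every dimension $d\ge3$ and fixed positive mass, we construct a Gaussian mixture on $\mathbb R^n$, with $n$ large but independent of $L$, and sample it independently at each site of a large dyadic torus. At an RG scale of order one, every velocity field of radius at most $cL$ then has a relative mean-square error bounded away from zero. Standard flow matching needs a single site for the same data. Such examples exist for every analytic cutoff with negative derivative, except the Pauli–Villars cutoffs. For the exponential cutoff, the local ODE with logarithmic patches departs from the RG path, at some time, by $L^{d/2-o(1)}$ in Wasserstein distance. The mechanism is a first-order decoding transition, which we prove by a multiscale argument based on submodularity.

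## I. Introduction

### A. Background

Local generative models predict a score or velocity at each site from a surrounding patch. Along the usual white-noise path this can fail near a transition time, a phenomenon that has been related to phases and symmetry breaking of the data [2,3]. Rigorous obstructions are also known for finite-window masked diffusions on sparse random graphs [4]. These failures originate in dependence within the data. For independent sites, both kinds of model are exact with a one-site window.

Masuki and Ashida [1] proposed to avoid nonlocality by using the Polchinski RG flow as the probability path. They proved that the local approximation error of the velocity is at most $Ce^{-c\Lambda l_B}L^{d/2}\ln L$ for local actions, where $\Lambda$ is the RG scale and $l_B$ the buffer width. Their proof assumes that the effective interaction remains quasi-local. It is natural to hope that this assumption is automatic, at least for weakly dependent data.

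The known RG pathologies do not settle the question. Renormalized measures can be non-Gibbsian [5,6], but the classical examples rely on improbable configurations, which need not affect a mean-square error. Nonlinear observations of independent spins can produce a phase transition through a symmetry of the observations [7]. The RG diffusion has no such symmetry, because its linear part is invertible. Quantum product states can lose exponential decay of conditional mutual information under local channels [8], but those constructions do not concern the RG flow.

### B. Summary of the main results

We show that the RG can itself create the nonlocality that it was introduced to remove.

*Nonlocality theorem (informal).— Let $d\ge3$, and fix a positive mass and an analytic cutoff with negative derivative that is not of Pauli–Villars form. There are i.i.d. data, with a large fixed number of components per site, whose RGFM velocity on large dyadic tori can be approximated to small relative error only with patches of side $\Omega(L)$.*

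Thus, over the class of local actions in Ref. [1], the exponential factor in the bound above cannot be replaced by any function that tends to zero with $\Lambda l_B$. For the exponential cutoff we also prove that the local ODE leaves the RG path. That statement concerns the worst time along the path, and we do not prove a lower bound at the final time.

Each site of our data carries a noisy codeword, and computing the velocity amounts to estimating these codewords. The RG blurs neighboring sites together, which creates a surface tension between decoded and undecoded regions. The whole system therefore becomes decodable within a window of scales of width $L^{-d/2}$. A small patch cannot resolve so narrow a window.

Jumps of the estimation error are familiar for random codes whose length diverges [9], and our starting estimate is a random-coding calculation of the kind used for Wyner's cellular channel [10]. Here the code is fixed while $L\to\infty$, so decoding defects occur on every scale. Their control follows the Imry–Ma comparison [11], as do the proofs of order in the random-field Ising model [12,13]. Those proofs use a symmetry between the phases, which is absent here. We use submodularity of the mutual information instead.

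Section II states the theorems, and Sec. III recasts them as an inference problem. Section IV proves the transition, and Sec. V deduces nonlocality. Section VI discusses limitations. The Appendices contain the technical proofs.

## II. RGFM for independent data

### A. Setting

Fields take values in $\mathbb R^n$ and live on $\Omega=(\mathbb Z/L\mathbb Z)^d$, where $L$ is a power of two. We put $N=L^d$ and measure lattice distances in the maximum norm. Let $H=-\nabla^2+m^2$, with the nearest-neighbor Laplacian and fixed $m>0$. Matrices act on each of the $n$ components separately.

A *cutoff* is a real-analytic function $\kappa:(0,\infty)\to(0,1)$ with $\kappa'<0$. As in Ref. [1], $\Lambda(t)=\Lambda_{\rm UV}e^{-t/\tau}$ for $0\le t\le1$, with $\tau^{-1}\propto\ln L$ and $\Lambda(1)<\pi/L$. We label the path by $s=\Lambda^{-2}$ and put $K=\kappa(sH)$. The RG diffusion multiplies the data by $K^{1/2}$ and adds Gaussian noise of covariance $H^{-1}(1-K)$. If $p_s$ is the resulting law, the RGFM velocity is

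$$v_s(\phi)=\frac s\tau\,\frac{\kappa'}{\kappa}(sH)\,\big(H\phi+\nabla\ln p_s(\phi)\big).\tag{1}$$

A field $w(\phi)$ has *radius* $R$ if $w_x$ depends only on the $\phi_y$ with $|y-x|\le R$. Let $\Delta_s(R)$ be the infimum of $(\mathbb E_{p_s}\sum_x|v_{s,x}-w_x|^2)^{1/2}$ over such fields. The error of Ref. [1], with target size $l_A$ and buffer width $l_B$, is at least $\Delta_s(l_A+l_B)$.

Given a finite codebook $\mathcal C\subset\mathbb R^n$, let the $X_x$ be independent and uniform on $\mathcal C$. Our data are $X$ plus standard Gaussian white noise. Hence $p_s$ is the law of

$$\phi=K^{1/2}X+\mathcal N(0,\Sigma),\qquad \Sigma=K+H^{-1}(1-K).\tag{2}$$

These data satisfy the local-action condition, Assumption IV.1(i) of Ref. [1]. Indeed, the action is a sum of smooth on-site terms, so its interaction part has off-diagonal Hessian $-H_{xy}$. The interaction force has $L_2$ norm at least one, and the fourth moments are bounded.

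### B. Main theorems

**Theorem II.1.** *Nonlocality of the velocity field.— Let $d\ge3$ and $m>0$. Let $\kappa$ be a cutoff not of the form $1/(1+ax)$, and let $I\subset(0,\infty)$ be a nonempty open interval. There exist $n$, a finite $\mathcal C\subset\mathbb R^n$, and $c>0$ such that, for every sufficiently large power of two $L$, some $s_L\in I$ satisfies*

$$\Delta_s(R)\ge c\,L^{d/2}/\tau\qquad\text{for }1\le R\le cL,\quad s_L-cR^{-d/2}\le s\le s_L.\tag{3}$$

*Remark 1.* The zero field already has error $O(L^{d/2}/\tau)$, and radius $L/2$ gives zero error. Both the error and the radius in Eq. (3) are therefore of optimal order. Comparison with Theorem IV.3 of Ref. [1] shows that its RG locality Assumption IV.3 is false for these data. Since $I$ is arbitrary, the failure can be placed before the first site decimation.

*Remark 2.* The exception is necessary. For the Pauli–Villars cutoff $\kappa=1/(1+ax)$ we have $\Sigma=(1+as)K$, so $Y=K^{-1/2}\phi$ has independent sites. The score is then $K^{-1/2}(f(Y_x))_x$ with $f$ Lipschitz. Truncating the kernels gives $\Delta_s(R)\le Ce^{-cR}L^{d/2}/\tau$ for every codebook, locally uniformly in $s$.

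The local velocity of Ref. [1] is $v^{\rm loc}_x=\mathbb E[v_x\mid\phi_{\Pi_x}]$, where the patch $\Pi_x$ contains $x$ and its neighbors. Let $p^{\rm loc}_s$ be the law obtained by running this field backward from the exact law at $t=1$.

**Theorem II.2.** *Departure of the local flow from the RG path.— Take the data of Theorem II.1 for $\kappa(x)=e^{-x}$ and a bounded interval $I\subset(\Lambda_{\rm UV}^{-2},\infty)$. There is $c>0$ such that, for large $L$ and patches of radius at most $R(1+\Lambda^{-1})$ with $1\le R\le cL$,*

$$\sup_{0\le t\le1}W_2\big(p_{s(t)},p^{\rm loc}_{s(t)}\big)\ge c\,L^{d/2}R^{-5d/2}.$$

In particular, following the path to accuracy $O(1)$ requires $R=\Omega(L^{1/5})$.

## III. The RG diffusion as an inference problem

Except in Sec. V, constants $c,C$ depend only on $d,m,\kappa,I$. In particular, they do not depend on $n$. We write $\langle f\rangle_B$ for the spatial average over $B$, and omit $B=\Omega$. *Blocks of side $b$*, for $b$ a power of two, are the cubes of the standard partition of $\Omega$.

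### A. Posterior and probe fields

Equation (2) is a Gaussian observation of $X$ with precision matrix $Q=K\Sigma^{-1}$. For $T\subset\Omega$, let $\partial T$ be its edge boundary and put ${\rm per}(T)=\sum_{x\in T,y\notin T}Q_{xy}^2$.

**Proposition III.1.** *Coupling produced by the cutoff.— There are $\lambda>0$ and a compact interval $I_0\subset I$ of positive length on which, for large $L$,*

$$2\lambda\le Q\le1,\quad-\partial_sQ\ge c,\quad|Q_{xy}|\le Ce^{-c|x-y|},\quad{\rm per}(T)\ge c|\partial T|.\tag{4}$$

The propositions of this section are proved in Appendix B. Define

$$\mathcal I(s)=\tfrac12[\ln(1+Q)]_{00},\qquad\gamma(s)=[(1+Q)^{-1}]_{00}.$$

Fix $s_1<s_2$ in the interior of $I_0$. Choose a rate $r$, independent of large $L$, with $\mathcal I(s_2)+c\le r\le\mathcal I(s_1)-c$. Our codebooks have $\lceil e^{nr}\rceil$ words, each of squared norm at most $Cn$. All estimates below are uniform in $s\in[s_1,s_2]$.

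We perturb the precision by a *probe field* $g$ with $\|g\|_\infty\le\lambda/8$. For $B$ a block or $\Omega$, the *model on $B$* observes

$$(Q-\lambda)_{BB}X_B+\xi^0_B\qquad\text{and}\qquad\sqrt{\lambda+g_x}\,X_x+\zeta_x\quad(x\in B).$$

Here $\xi^0\sim\mathcal N(0,Q-\lambda)$, the white noise $\zeta$, and $X$ are independent. We call them the *disorder*. Put $P=Q_{BB}+{\rm diag}\,g$ and $\xi=\xi^0+\sqrt{\lambda+g}\,\zeta$. The posterior weight of $z\in\mathcal C^B$ is $e^{\mathcal L^g(z)}/Z^g$, where

$$\mathcal L^g(z)=\xi\cdot(z-X)-\tfrac12(z-X)\cdot P(z-X).\tag{5}$$

The case $B=\Omega$, $g=0$ is equivalent to observing $\phi$. Let $X'$ be a posterior sample and put $D_x=|X'_x-X_x|^2$. Define the *profile* and the mean free energy by

$$q_x=1-\frac{D_x}{2n\gamma}\in[-C,1],\qquad\Phi_B(g)=\langle g\rangle_B+\frac{2\,\mathbb E[\ln Z^g-\ln Z^0]}{n\gamma|B|}.\tag{6}$$

Decoded regions have $q=1$, and undecoded regions will have $q\approx0$. Unless stated otherwise, $q$ refers to the model on $\Omega$, and $\Phi=\Phi_\Omega$.

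The quantity $\mathbb E\ln Z^g$ is the conditional entropy of $X_B$. Let $C_{xy}$ be the posterior covariance of $X_x$ and $X_y$. By the gradient and Hessian formulas for Gaussian channels [14], this entropy has derivative $-\frac12\sum P'_{xy}\,\mathbb E\,{\rm tr}\,C_{xy}$ in a symmetric direction $P'$. Its second derivative in $g_x,g_y$ is $\frac12\mathbb E\|C_{xy}\|_{\rm HS}^2$. Thus $\Phi$ is translation invariant and convex, with

$$N\partial_x\Phi=\mathbb Eq_x,\qquad\partial_x\partial_y\Phi\ge0.\tag{7}$$

Interpolating between $P$ and its block-diagonal part gives, for blocks of side $b$,

$$\Big|\Phi(h)-\frac{b^d}N\sum_B\Phi_B(h)\Big|\le\frac Cb.\tag{8}$$

### B. Two estimates on the profile

A family of events indexed by the blocks of one side length is *$\epsilon$-sparse* if any $j$ distinct members occur together with probability at most $\epsilon^j$.

**Proposition III.2.** *Surface tension at a fixed scale.— Given $\epsilon>0$ and finitely many sufficiently large sides $b$, there are $n$ and $\mathcal C$ with the following property. For large $L$ and $\|g\|_\infty\le1/b$, all blocks $B$ of side $b$ outside an $\epsilon$-sparse family satisfy*

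$$b^{-1/2}\sum_{x\in B}|q_x-1_{B\setminus T}(x)|+|\partial T|+(r-\mathcal I)_+|B\setminus T|+(\mathcal I-r)_+|T|\le Cb^{d-1},\tag{9}$$

*where $T=\{x\in B:X'_x\ne X_x\}$.*

Fix a large power of two $\ell_0$. Let $\ell_{k+1}$ be the least power of two that is at least $\ell_k^{1.1}$, and put $w_k=1/\ell_{k+1}$. Blocks of side $\ell_k$ are called *$k$-blocks*. For any function $q:\Omega\to[-C,1]$, define

$${\rm cost}_k(q)=\sup_h\,[\langle hq\rangle-\Phi(h)],$$

where $h$ is constant on $k$-blocks and $\|h\|_\infty\le w_k$.

**Proposition III.3.** *Typical profiles have small cost.— Let $d\ge3$, $\ell=\ell_k$, $\ell_{k+1}\le L$, and $\|g\|_\infty\le w_k$. If $\ell_0$ is large, independently of $n$, then:*

*(a) With probability at least $1-e^{-\ell^{0.3}}$, ${\rm cost}_k(q)\le C(\|g\|_\infty+\ell^{-1.45})$.*

*(b) Suppose $\ell_{k+2}\le L$. For all $(k+2)$-blocks $B$ outside an $e^{-\ell^{0.3}}$-sparse family, the periodic extension of $q|_B$ has ${\rm cost}_k\le C(\|g\|_\infty+w_{k+1})$.*

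This comparison of a random free energy with its mean is in the spirit of Aizenman and Wehr [15]. It is where $d\ge3$ enters: the exponent $1.45$ must be less than $d/2$ and greater than the surface exponent $1$.

## IV. First-order transition of the posterior

Let ${\rm mmse}(s)=\mathbb E|X_0-\mathbb E[X_0|\phi]|^2$. It is nondecreasing in $s$ and equals $n\gamma(1-\mathbb Eq_0)$ at $g=0$.

**Theorem IV.1.** *Jump of the estimation error.— Under the hypotheses of Theorem II.1, there are fixed $n$ and $\mathcal C$ such that, for large $L$, some $s_L\in[s_1,s_2]$ satisfies*

$${\rm mmse}(s_L)=0.5\,n\gamma(s_L),\qquad{\rm mmse}(s_L+CL^{-d/2})\ge0.8\,n\gamma(s_L).$$

We prove by induction that blocks on every scale are nearly decoded or nearly undecoded. Two facts drive the induction. Weak probe fields cannot create many interfaces (Proposition IV.3). If a few interfaces occur at small cost, a weak probe field can create more of them (Proposition IV.4).

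### A. Purity and the inductive statement

The *impurity* of a block $B$ is $\min_{\chi\in\{0,1\}}\langle|q-\chi|\rangle_B$. Its *color* is the minimizing $\chi$, with ties resolved to $1$. For integers $G\ge2$, put $\beta_G=1/(21(64G^2)^2)$. Set $\beta=\beta_2$ and $G_*=\lceil2^{d+7}\beta^{-2}\rceil$.

Parameters are chosen in the following order. First $\delta$ is small, and we put

$$\theta_k=2^{-k}\delta^2,\qquad\delta_k=(1-2^{-k-1})\delta.$$

Next $\ell_0$ is large. Finally, $n$ and $\mathcal C$ come from Proposition III.2 with $b\in\{\ell_0,\ell_1\}$ and $\epsilon=1/\ell_1$. The case $b=\ell_0$ bounds the negative part of $q$: for every $0$-block $B$ and $\|g\|_\infty\le w_0$,

$$\mathbb E\langle q_-\rangle_B\le\delta.\tag{10}$$

A $(k+1)$-block is *regular* if its $k$-blocks have average impurity at most $\delta_k$, and at most a fraction $\theta_k$ of them have impurity above $\beta$.

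**Proposition IV.2.** *Purity on every scale.— For each $k$ with $\ell_{k+1}\le L$, the following statement $(\mathrm P_k)$ holds: whenever $\|g\|_\infty\le w_k$, the irregular $(k+1)$-blocks form a $\theta_k^2$-sparse family.*

Call a profile *$k$-pure* if at most a fraction $\theta_k$ of its $(k+1)$-blocks are irregular. Let $S_k(q)$ be the union of the $k$-blocks of color $1$. In a $k$-pure profile, at most a fraction $2\theta_k$ of the $k$-blocks have impurity above $\beta$, and

$$\langle|q-1_{S_k(q)}|\rangle\le2\delta.\tag{11}$$

Under $(\mathrm P_k)$, Markov's inequality shows that $q$ is $k$-pure and satisfies Proposition III.3(a) with probability at least $1-2\theta_k$.

Let $S$ be a union of $0$-blocks, and let the weight $0\le W\le w_0$ be constant on $0$-blocks. Define

$$E_W(S)=\langle W1_S\rangle-\Phi\big(W(2\cdot1_S-1)\big)+2\delta\langle W\rangle.$$

By Eq. (7), $E_W$ is submodular in $S$. Convexity gives $\Phi(g)\le\mathbb E\langle gq\rangle$. With Eq. (10), this yields

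$$E_W(S)\ge\mathbb E\langle W|q-1_S|\rangle\ge0\qquad\text{under }g=W(2\cdot1_S-1).\tag{12}$$

In the other direction, suppose that $W\le w_k$ and $1_S$ are constant on $k$-blocks. The definition of the cost gives, for every profile $q$,

$$E_W(S)\le{\rm cost}_k(q)+\langle W(|q-1_S|+2\delta)\rangle.\tag{13}$$

We say that $S$ *separates* $x$ from $x+u$ if it contains exactly one of them. The density of such $x$ is denoted by $\rho_u(S)$.

### B. Weak fields create few interfaces

**Proposition IV.3.** *Rigidity.— Assume $(\mathrm P_0),\dots,(\mathrm P_k)$. Let $a=\delta^jw_0$ lie in $[\ell_k^{-1.4},w_k]$, where $j\ge0$ is an integer. For every $k$-pure profile $q$ and every $u\in\ell_0\mathbb Z^d$ with $|u|\le a^{-0.99}$,*

$$\rho_u(S_k(q))\le8\,{\rm cost}_k(q)/a+32\delta.\tag{14}$$

*Proof.* Let $\rho_*$ be the absolute constant of Lemma A.3. Call $a$ *rigid* if

$$\mathbb E\langle|q-q(\cdot+u)|\rangle\le\rho_*/2$$

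for all $\|g\|_\infty\le a$ and all $u\in\ell_0\mathbb Z^d$ with $|u|\le a^{-0.99}$.

If $a$ is rigid, Eq. (12) gives $\rho_u(S)\le2E_a(S)/a+\rho_*/2$. Hence $E_a(S)\ge a\rho_u(S)/4$ whenever $\rho_u(S)\ge\rho_*$. Lemma A.3 extends this to $E_a(S)\ge a\rho_u(S)/8$ for all $S$. Equations (11) and (13) then give Eq. (14) at every level $k'$ with $a\le w_{k'}$.

It remains to prove rigidity, by induction on $j$. Equation (9) with $b=\ell_1$ bounds the expectation by $C\ell_1^{-1/2}+C|u|/\ell_1$, so $w_0$ is rigid.

Suppose that $a\ge\ell_k^{-1.4}$ is rigid. Consecutive intervals $[\ell_{k'}^{-1.4},w_{k'}]$ overlap, so one with $k'\le k$ contains $a$. Let $\|g\|_\infty\le\delta a$. With probability at least $1-2\delta^2$, the profile is $k'$-pure and has cost at most $C\delta a$. Equations (11) and (14) give $\mathbb E\langle|q-q(\cdot+u)|\rangle\le C\delta$ for $|u|\le a^{-0.99}$.

A shift of length at most $(\delta a)^{-0.99}$ is a sum of at most $3\delta^{-0.99}$ such shifts. The triangle inequality gives the bound $C\delta^{0.01}\le\rho_*/2$, so $\delta a$ is rigid. $\square$

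### C. Rare interfaces can be multiplied

Fix $k$ and $u\in\ell_k\mathbb Z^d$. Call $x$ *$G$-clean* if the $k$-blocks of $x$ and $x+u$ have different colors and both have impurity at most $\beta_G$. Let $\rho_{u,G}(q)$ be the density of these sites, and put

$$\bar\rho_u(a)=\sup_{\|g\|_\infty\le a}\mathbb E\,\rho_u(S_k(q)).$$

**Proposition IV.4.** *Amplification.— Let $q$ be $k$-pure with $\rho_u(S_k(q))\le33\delta\le\beta_G$. For $0<a\le w_k$,*

$$\rho_{u,G}(q)\le\frac{\bar\rho_u(a)}G+\frac{{\rm cost}_k(q)}{\beta_Ga}.\tag{15}$$

*Proof.* Write $\rho=\rho_{u,G}(q)$. We may assume ${\rm cost}_k(q)\le\beta_Ga\rho$. Take $J=64G^2$ independent uniform translates $q_i$ of $q$ by vectors in $\ell_k\mathbb Z^d$, and put $S_i=S_k(q_i)$. Let $U_i$ consist of the $G$-clean sites of $q_i$ and their shifts by $u$. Its density is at most $2\rho$. Put $U=\bigcup U_i$ and $W=a1_U$.

The average of $|q_i-1_{S_i}|$ over $U_i$ is at most $\beta_G$. For $i'\ne i$, its average over $U_{i'}$ has expectation at most $2\delta$, by independence and Eq. (11). Therefore Eq. (13) gives

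$$\mathbb E\sum_iE_W(S_i)\le J\,{\rm cost}_k(q)+4J^2\beta_Ga\rho\le5J^2\beta_Ga\rho.$$

We now use the sorted sets $S^{(j)}$ and probabilities $\pi_j$ of Lemma A.2. By Chebyshev's inequality, some $j$ has $\pi_j\ge1/(4\sqrt J)$. Since $E_W\ge0$, the lemma gives $\mathbb E\,E_W(S^{(j)})\le5J^2\beta_Ga\rho$. It also shows that $S^{(j)}$ separates pairs $x,x+u\in U$ of expected density at least $J\rho(\pi_j-J\beta_G)$.

Freeze the translates, and let $q'$ be the random profile under the probe field $W(2\cdot1_{S^{(j)}}-1)$. On a $k$-block where $S_k(q')$ and $S^{(j)}$ disagree, the average of $|q'-1_{S^{(j)}}|$ is at least $1/2$. By Eq. (12), the part of $U$ covered by such blocks has expected density at most $2E_W(S^{(j)})/a$. Each site belongs to at most two pairs. Averaging over the translates, we obtain

$$\bar\rho_u(a)\ge\rho\big(\sqrt J/4-J^2\beta_G-20J^2\beta_G\big)=(2G-1)\rho\ge G\rho.\qquad\square$$

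### D. Proofs of purity and of the jump

*Proof of Proposition IV.2.* Consider a $1$-block satisfying Eq. (9). The $\ell^1$ Poincaré inequality on cubes bounds the average impurity of its $0$-blocks by $C\ell_1^{-1/2}+C\ell_0/\ell_1\le\beta\theta_0$. The block is therefore regular, which proves $(\mathrm P_0)$.

Assume $(\mathrm P_0),\dots,(\mathrm P_k)$ and $\ell_{k+2}\le L$. Write $\ell=\ell_k$ and $\theta=\theta_k$. Let $u\in\ell\mathbb Z^d$ with $|u|<\ell_{k+1}$. Proposition IV.3, with $a\in[\delta\ell^{-1.15},\ell^{-1.15}]$, shows that every $k$-pure profile of cost at most $\ell^{-1.16}$ has $\rho_u(S_k(q))\le33\delta$. Thus Eq. (15) applies to such profiles with $G=2$ and $G=G_*$. Purity also gives

$$\rho_u(S_k(q))\le\rho_{u,2}(q)+4\theta.\tag{16}$$

*Step 1: interfaces are rare.* Let $\|g\|_\infty\le w$, where $\ell^{-1.2}\le w\le\ell^{-1.18}$. With probability at least $1-2\theta$, the profile is $k$-pure with cost at most $Cw$. Apply Eq. (15) with $G=2$ and $a=Mw$, where $M=C/(\beta\theta)$. Together with Eq. (16), this gives

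$$\bar\rho_u(w)\le7\theta+\tfrac12\bar\rho_u(Mw).$$

Iterate $i=\lceil\log_2(1/\theta)\rceil$ times, starting at $w=\ell^{-1.2}$. This is allowed because $\ln M^i=O(\ln^2\theta_k)$ grows quadratically in $k$, while $\ln\ell_k\ge1.1^k\ln\ell_0$. Hence $M^i\le\ell^{0.02}$ for large $\ell_0$, and we obtain

$$\bar\rho_u(\ell^{-1.2})\le15\theta.$$

*Step 2: a criterion for regularity.* Let $\|g\|_\infty\le w_{k+1}$, and let $B$ be a $(k+2)$-block. Call its $(k+1)$-blocks its *children*. Suppose that $B$ satisfies Proposition III.3(b), and that at most a fraction $\theta/4$ of its children are irregular. We show that $B$ is regular.

The periodic extension $\tilde q$ of $q|_B$ is $k$-pure and has cost at most $C\ell^{-1.21}$. Equations (15) and (16), with $a=\ell^{-1.2}$, give

$$\rho_u(S_k(\tilde q))\le12\theta,\qquad\rho_{u,G_*}(\tilde q)\le16\theta/G_*.$$

Choose a uniform child and two independent uniform $k$-blocks in it. Summing over $u$ shows that their colors differ with probability at most $2^d\cdot12\theta$. The probability that, in addition, both have impurity at most $\beta_{G_*}$ is at most $2^{d+4}\theta/G_*$.

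Let $f\le1/2$ be the fraction of a child's $k$-blocks that have the minority color. The child's impurity is at most $f$ plus the average impurity of its $k$-blocks. Since $f\le2f(1-f)$, the children have average impurity at most $\delta_k+C\theta\le\delta_{k+1}$.

Next, consider a regular child with impurity above $\beta$. It has $f>\beta-\delta$, and at most a fraction $\delta/\beta_{G_*}$ of its $k$-blocks have impurity above $\beta_{G_*}$. After these are discarded, each color still occupies a fraction at least $\beta/2$. Such children therefore make up a fraction at most $2^{d+5}\theta/(G_*\beta^2)\le\theta/4$. Adding the irregular children gives at most $\theta/2=\theta_{k+1}$, so $B$ is regular.

*Step 3: failures are sparse.* Let $M'$ be the number of children and $i'=\lceil\theta M'/4\rceil\ge7$. By $(\mathrm P_k)$, the blocks with at least $i'$ irregular children form a sparse family with parameter

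$$\binom{M'}{i'}\theta^{2i'}\le(4e\theta)^{i'}\le\theta^6.$$

The failures of Proposition III.3(b) are also $\theta^6$-sparse. By Lemma A.1(a), the union has parameter $2\theta^3\le\theta_{k+1}^2$. This proves $(\mathrm P_{k+1})$. $\square$

*Proof of Theorem IV.1.* Set $g=0$. Equation (9) and the choice of $r$ give $\mathbb Eq_0>1/2$ at $s_1$ and $\mathbb Eq_0<1/2$ at $s_2$. By continuity, $\mathbb Eq_0=1/2$ at some $s_L$, where we now work.

Choose $k$ with $\ell_{k+1}\le L<\ell_{k+2}$, and apply Proposition IV.3 with $a\in[\delta\ell_k^{-1.3},\ell_k^{-1.3}]$. Then $a^{-0.99}>L$. With probability at least $1-2\delta^2$, the profile is $k$-pure and $\rho_u(S_k(q))\le33\delta$ for all $u\in\ell_k\mathbb Z^d$. Averaging over $u$ and using Eq. (11), we find that $\langle q\rangle$ then lies within $35\delta$ of $\{0,1\}$. Its mean is $1/2$, so $\mathbb P(\langle q\rangle\le0.1)\ge1/3$.

Apply Eq. (B2) on $\Omega$ with the constant field $h=-a'$. With probability at least $0.9$,

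$$-a'\langle q\rangle\le\Phi(-a')+C(a'^2+N^{-1/2}).$$

The two events intersect, so $\Phi(-a')\ge-0.1a'-C(a'^2+N^{-1/2})$. Convexity gives $\Phi(-a')\le-a'\,\mathbb Eq_0$, with the expectation taken under the probe field $-a'$. That expectation is therefore at most $0.2$ when $a'$ is a large constant times $N^{-1/2}$.

Thus the estimation error at precision $Q_{s_L}-a'$ is at least $0.8n\gamma(s_L)$. By Eq. (4), the precision at $s_L+CN^{-1/2}$ is smaller still, which proves the theorem. $\square$

## V. Nonlocality of the velocity field and the probability flow

The codebook is now fixed, and constants may depend on it.

*Proof of Theorem II.1.* Put $s^+=s_L+CL^{-d/2}$, $\gamma=\gamma(s_L)$, and $\hat X=\mathbb E[X|\phi]$. Let $\Pi$ be the cube of radius $R+R_0$ about $x$, where $R_0$ is a constant chosen below.

Given $X$, the field $\phi_\Pi$ is Gaussian. By Eq. (2), the relative entropy between the laws of $(X,\phi_\Pi)$ at $s$ and at $s^+$ is at most $C|\Pi|(s-s^+)^2$. For $s$ and $R$ as in Eq. (3), this is arbitrarily small when the constant $c$ of the theorem is small.

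The estimator $\mathbb E_s[X_x|\phi_\Pi]$ is bounded, and its error under the law at $s^+$ is at least $0.8n\gamma$. By Pinsker's inequality, its error at $s$ is at least $0.7n\gamma$. On the other hand, ${\rm mmse}(s)\le0.5n\gamma$. Orthogonality of conditional expectation gives

$$\mathbb E|\hat X_x-f(\phi_\Pi)|^2\ge0.2\,n\gamma\qquad\text{for every function }f.\tag{17}$$

Equation (2) implies $\nabla\ln p_s=\Sigma^{-1}(K^{1/2}\hat X-\phi)$. Substituting in Eq. (1), we obtain

$$\hat X=F_1(H)\phi+F_2(H)\,\tau v_s,$$

where $F_1,F_2$ are analytic near $[m^2,m^2+4d]$. Their kernels decay exponentially, uniformly in $L$ and $s\in I_0$. Both $\phi$ and $\tau v_s$ have $L_2$ norm $O(\sqrt N)$.

Truncate the two kernels at distance $R_0$, and replace $v_s$ by any field $w$ of radius $R$. The resulting approximation to $\hat X$ has radius $R+R_0$, so Eq. (17) gives

$$\sqrt{0.2\,n\gamma N}\le C\tau\|v_s-w\|_{L_2(p_s)}+Ce^{-R_0/C}\sqrt N.$$

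Choosing first $R_0$ large and then $c$ small proves Eq. (3). $\square$

*Proof of Theorem II.2.* We compare the entropies of the two flows, using $s$ as time. The exact and local velocities become

$$\tilde v=-\tfrac12(H\phi+\nabla\ln p_s),\qquad\tilde v^{\rm loc}_x=-\tfrac12\big((H\phi)_x+\nabla_x\ln p_s^{\Pi_x}\big),$$

where $p_s^\Pi$ is the marginal on $\Pi$. Let $\mathcal W$ be the supremum in the theorem. We may assume $\mathcal W\le\sqrt N$.

The difference $\tilde v_x-\tilde v_x^{\rm loc}$ is orthogonal to all functions of $\phi_{\Pi_x}$. Integration by parts therefore gives

$$\mathbb E_{p_s}{\rm div}(\tilde v-\tilde v^{\rm loc})=2\,\mathbb E_{p_s}|\tilde v-\tilde v^{\rm loc}|^2.$$

Since $\tilde v=\tau v_s/(2s)$, Theorem II.1 shows that the integral of this quantity over the path is at least $cNR^{-d/2}$.

Put $V=(2R(1+\sqrt s)+1)^d$. Each $p_s^{\Pi_x}$ is a mixture of Gaussians with a common covariance, bounded above and below uniformly in $s$. The means have norm at most $CV^{1/2}e^{-m^2s/2}$. Third derivatives of $\ln p_s^{\Pi_x}$ in unit directions are third cumulants of bounded linear functions of these means. They are thus at most $CV^{3/2}e^{-3m^2s/2}$.

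Each site lies in at most $V$ patches. Hence ${\rm div}\,\tilde v^{\rm loc}$ has Lipschitz constant at most $C\sqrt N\,V^2e^{-3m^2s/2}$, whose integral over $s$ is at most $C\sqrt NR^{2d}$.

Along an ODE flow, the differential entropy ${\rm Ent}$ changes at the rate of the mean divergence. The two laws agree at $t=1$, so at $t=0$

$${\rm Ent}(p^{\rm loc})-{\rm Ent}(p)\ge cNR^{-d/2}-C\sqrt NR^{2d}\,\mathcal W.$$

For an upper bound we argue as in Ref. [16]. We have $\nabla^2(-\ln p)\le\Sigma^{-1}$ and $\mathbb E_p|\nabla\ln p|^2\le CN$. Gibbs' inequality and Taylor's formula along an optimal coupling give

$${\rm Ent}(p^{\rm loc})\le-\mathbb E_{p^{\rm loc}}\ln p\le{\rm Ent}(p)+C\sqrt N\,\mathcal W+C\mathcal W^2.$$

Combining the two bounds proves the theorem. $\square$

## VI. Discussion

The locality theorems of Ref. [1] are conditional, and our results do not contradict them. They show that quasi-locality along the flow is a real restriction on the data. For vector fields in $d\ge3$, no condition that only limits dependence between sites can imply it, since product measures satisfy every such condition. Among analytic cutoffs, only the Pauli–Villars family avoids our examples. Its precision $Q$ is the same for all wavenumbers, so it does not remove information about short wavelengths first.

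Three questions remain open. Our number of components is fixed but very large, and we do not know whether scalar data suffice. The proof does not cover $d\le2$, where the Imry–Ma argument suggests that the transition is rounded. Finally, a local flow that has left the RG path might return close to it by the final time, and Theorem II.2 does not exclude this.

## Appendix A: Mathematical lemmas used in the main text

**Lemma A.1.** *Sparse families.—*

*(a) The blockwise union of an $\epsilon$-sparse and an $\epsilon'$-sparse family is $(\sqrt\epsilon+\sqrt{\epsilon'})$-sparse.*

*(b) There is a constant $C_1$ with the following property. For each block $B$ of side $b$, let $A_B$ depend on the disorder in $B$ and have probability at most $\epsilon$. Let $A'_B$ depend on that disorder and on $X'_B$, and have probability at most $\epsilon e^{-C_1nb^{d-1}}$ in the model on $B$. Then the events $A_B\cup A'_B$ are $(2\epsilon)^\lambda$-sparse in the model on $\Omega$.*

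*Proof.* For (a), expand the intersection of unions and apply the Cauchy–Schwarz inequality to each term.

For (b), Eq. (4) bounds the terms of Eq. (5) that couple $B$ to its complement by $Cnb^{d-1}$. Let $\nu_B$ be the posterior of the model on $B$. Given all disorder and $X'$ outside $B$, the probability of $A_B\cup A'_B$ is at most

$$f_B=\min\{1,\;1_{A_B}+e^{C_1nb^{d-1}}\nu_B(A'_B)\}.$$

Successive conditioning bounds the probability of an intersection by $\mathbb E\prod f_B$, and $\mathbb Ef_B\le2\epsilon$.

We use Theorem 1(i) of Ref. [17]: if a centered Gaussian vector $(Y_i)$ has covariance at most $p$ times its block-diagonal part, then $\mathbb E\prod f_i(Y_i)\le\prod(\mathbb Ef_i^p)^{1/p}$ for all $f_i\ge0$. This applies to $\xi^0$ with $p=1/\lambda$, conditionally on $(X,\zeta)$. These last variables are independent across blocks, so Jensen's inequality and $f_B^p\le f_B$ finish the proof. $\square$

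In the next two lemmas, sets are unions of blocks of one side $\ell$. The shift $u$ and all translations lie in $\ell\mathbb Z^d$.

**Lemma A.2.** *Sorting random translates.— Let $S_1,\dots,S_J$ be independent uniform translates of $S$. Let $S^{(j)}$ be the set of sites in at least $j$ of them, and put $\pi_j=\mathbb P({\rm Bin}(J-1,|S|/N)=j-1)$.*

*(a) Every submodular $E$ satisfies $\sum_jE(S^{(j)})\le\sum_iE(S_i)$.*

*(b) Condition on $S_i$, and suppose that it separates $x$ from $x+u$. For any index set $\mathcal J$, with probability at least $\sum_{j\in\mathcal J}\pi_j-J\rho_u(S)$, no other translate separates this pair and some $S^{(j)}$ with $j\in\mathcal J$ does.*

*Proof.* Part (a) is the standard uncrossing inequality [18]. Replace an incomparable pair of sets by its union and intersection. This preserves the multiplicity of each site, does not increase $\sum E$, and increases $\sum|S_i|^2$. The process therefore ends at the chain $S^{(j)}$.

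For (b), exactly $j-1$ other translates contain $x$ with probability $\pi_j$. Some other translate separates the pair with probability at most $J\rho_u(S)$. If none does, the two multiplicities are $j-1$ and $j$, so $S^{(j)}$ separates the pair. $\square$

The events in (b) are disjoint for different $i$, so their probabilities add.

**Lemma A.3.** *From dense to rare interfaces.— There is an absolute constant $\rho_*>0$ with the following property. Let $E\ge0$ be submodular and translation invariant. If $E(S)\ge\alpha\rho_u(S)$ whenever $\rho_u(S)\ge\rho_*$, then $E(S)\ge\alpha\rho_u(S)/2$ for all $S$.*

*Proof.* Let $0<\rho=\rho_u(S)<\rho_*$ and $J=\lceil\rho^{-1/2}\rceil$. Let $\mathcal J$ consist of the $j$ for which $j-1$ is within $J^{2/3}$ of the binomial mean. Then $|\mathcal J|\le3J^{2/3}$ and $\sum_{\mathcal J}\pi_j\ge1-J^{-1/3}$. By Lemma A.2(b), some choice of translates has

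$$\sum_{j\in\mathcal J}\rho_u(S^{(j)})\ge J\rho\,(1-J^{-1/3}-J\rho).$$

After terms smaller than $2\rho$ are discarded, the sum is at least $J\rho(1-9\rho^{1/6})$. The corresponding energies sum to at most $JE(S)$. Hence some set $S'$ satisfies $\rho_u(S')\ge2\rho$ and

$$\frac{E(S)}{\rho}\ge(1-9\rho^{1/6})\,\frac{E(S')}{\rho_u(S')}.$$

Repeat until the density reaches $\rho_*$. It at least doubles at each step, so the product of the factors is at least $1/2$ for small $\rho_*$. $\square$

## Appendix B: Proofs in the main text

### 1. Proof of Proposition III.1

Put $\psi(x)=(1-\kappa(x))/(x\kappa(x))$. Then $Q=f(H)$ with $f(\omega)=1/(1+s\psi(s\omega))$. The first three bounds in Eq. (4) follow on compact intervals from analyticity and $\kappa'<0$.

The function $\psi$ is constant only for Pauli–Villars cutoffs. We can therefore choose $s_0\in I$ with $f'(\bar\omega)\ne0$, where $\bar\omega=m^2+2d$. The symbol of $H$ is $\omega(k)=\bar\omega-2\sum_i\cos k_i$. We claim that the support of the Fourier coefficients of $f\circ\omega$ generates $\mathbb Z^d$.

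Otherwise $f(\omega(k+k^0))=f(\omega(k))$ for some $k^0\ne0$ modulo $2\pi$. Differentiating shows that, on an open set, the ratios $\sin(k_i+k^0_i)/\sin k_i$ agree for all $i$. They depend on different variables and so equal one constant, which forces $k^0=(\pi,\dots,\pi)$. Then $f$ is symmetric about $\bar\omega$, contradicting $f'(\bar\omega)\ne0$.

Choose a finite generating subset of the support. For its elements $u$, the entries $Q_{0u}$ stay away from zero when $s$ is near $s_0$ and $L$ is large. Hence $N\rho_u(T)\le C\,{\rm per}(T)$. Writing each unit vector as an integer combination of these $u$ gives $|\partial T|\le C\,{\rm per}(T)$. $\square$

### 2. Changing the probe field

For $\mathcal S\subset\mathcal C^B$, which may depend on $X$, put $Z^h(\mathcal S)=\sum_{z\in\mathcal S}e^{\mathcal L^h(z)}$.

**Lemma B.1.** *Comparison of two probe fields.— Fix $g$, $h$, and $t>0$. In the model on $B$ with field $g$, with probability at least $1-2e^{-t}$, either $X'\notin\mathcal S$ or*

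$$-\tfrac14\sum_x(h_x-g_x)D_x\le\ln Z^h(\mathcal S)-\ln Z^g+Cn\sum_x(h_x-g_x)^2+2t.\tag{B1}$$

*Proof.* Put $\Gamma=\lambda+g$, $\Gamma'=\lambda+h$, and $\zeta'=\zeta-\sqrt\Gamma\,(X'-X)$. A posterior sample has the same joint law with the observations as $X$ does (the Nishimori identity). Hence $\zeta'$ is standard white noise. Expanding squares gives

$$\mathcal L^h(X')-\mathcal L^g(X')=-\tfrac14\sum_x(h_x-g_x)D_x+\mathcal R,$$

$$\mathcal R=\sum_x\Big[\alpha_x(|\zeta_x|^2-|\zeta'_x|^2)-\tfrac14\big(\sqrt{\Gamma'_x}-\sqrt{\Gamma_x}\big)^2D_x\Big],$$

where $\alpha_x=\frac12(\sqrt{\Gamma'_x/\Gamma_x}-1)$. Since $|\alpha_x|\le1/8$, the Cauchy–Schwarz inequality yields

$$\mathbb Ee^{-\sum\alpha_x(|\zeta_x|^2-|\zeta'_x|^2)}\le\prod_x(1-16\alpha_x^2)^{-n/4}.$$

Thus $\mathbb Ee^{-\mathcal R}\le\exp(Cn\sum(h_x-g_x)^2)$. Also, the posterior mean of $1_{\mathcal S}e^{\mathcal L^h-\mathcal L^g}$ is $Z^h(\mathcal S)/Z^g$. Markov's inequality, applied to both quantities, proves the claim. $\square$

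### 3. Proof of Proposition III.2

*Choice of the codebook.* Draw $\lceil e^{nr}\rceil$ independent standard Gaussian words, and let $n\to\infty$ with $B$ fixed. With probability tending to one, all words have squared norm at most $Cn$, and $|X_x-X_y|^2\ge n$ for distinct $x,y\in B$.

For $T\subset B$, let $\mathcal S_T$ consist of the $z$ that equal $X$ off $T$ and whose entries on $T$ are distinct words absent from $X_B$. Consider Eq. (5) with any matrix $\lambda\le P\le2$ and $\xi\sim\mathcal N(0,P)$. We claim that, with probability tending to one,

$$n^{-1}\ln Z(\mathcal S_T)\le r|T|-\tfrac12\ln\det(1+P_{TT})+o(1),$$

$$n^{-1}\ln Z\ge\big(r|B|-\tfrac12\ln\det(1+P)\big)_+-o(1).$$

Integrating $e^{\mathcal L(z)}$ over standard Gaussian $z_T$, with $z=X$ off $T$, gives

$$\mathcal G_T=\det(1+P_{TT})^{-n/2}\exp\Big[\tfrac12(\xi-X)_T\cdot(1+P_{TT})^{-1}(\xi-X)_T-\tfrac12|X_T|^2\Big].$$

Given that the true words have distinct indices, both quadratic forms are $\chi^2_{n|T|}$ variables. The exponent is therefore $o(n)$ in probability. Averaging over the unused words gives $\mathbb E[Z(\mathcal S_T)\mid X_B,\xi]\le|\mathcal C|^{|T|}\mathcal G_T$, and Markov's inequality proves the first claim.

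For the second, $Z\ge1$. Moreover, $Z/(|\mathcal C|^{|B|}\mathcal G_B)$ is the likelihood ratio of the observation under the codebook prior and the Gaussian prior. Under the former, it is below $e^{-t}$ with probability at most $e^{-t}$. This proves the second claim.

To obtain uniformity in $P$, write $\xi=P^{1/2}\eta$ with $\eta$ white noise. When $|\eta|^2\le2n|B|$, the normalized logarithms above are Lipschitz in $P$, uniformly in $n$. A finite net then gives both bounds for all $P$ and $T$ at once, with error $1$ in place of $o(1)$. By Fubini's theorem, we can fix codebooks for which all these statements hold with probability tending to one, for each prescribed $b$.

*Surface term of the determinant.* For $t\ge0$, put $A=1+t+Q$. Block inversion gives

$$(A^{-1})_{TT}-A_{TT}^{-1}=A_{TT}^{-1}A_{TT^c}(A^{-1})_{T^cT^c}A_{T^cT}A_{TT}^{-1}\ge0.$$

The trace lies between $(2+t)^{-3}{\rm per}(T)$ and $(1+t)^{-3}{\rm per}(T)$. Integrating over $t$ yields

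$$\tfrac1{16}{\rm per}(T)\le\tfrac12\ln\det(1+Q_{TT})-\mathcal I|T|\le\tfrac14{\rm per}(T).$$

The case $t=0$ also gives $\sum_{x\in T}|[(1+Q_{TT})^{-1}]_{xx}-\gamma|\le{\rm per}(T)$. For $h\in\{\pm b^{-1/2}\}^B$ and large $b$, Taylor expansion now shows that

$$\tfrac12\ln\det(1+Q+{\rm diag}\,h)_{TT}\ge\mathcal I|T|+c\,{\rm per}(T)+\frac\gamma2\sum_{x\in T}h_x-Cb^{d-1}.$$

Similarly, $\frac12\ln\det(1+Q+{\rm diag}\,g)_{BB}\le\mathcal I|B|+Cb^{d-1}$.

Apply Eq. (B1) to all $4^{|B|}$ pairs $(\mathcal S_T,h)$, with $t=(C_1+1)nb^{d-1}$. If $X'_B\in\mathcal S_T$, the preceding bounds give

$$\frac\gamma2\sum_{x\in B}h_x\big(q_x-1_{B\setminus T}(x)\big)+c\,{\rm per}(T)+(r-\mathcal I)_+|B|-(r-\mathcal I)|T|\le Cb^{d-1}.$$

Maximizing over the signs of $h$ gives Eq. (9). By Lemma A.1(b), the exceptions form an $o(1)$-sparse family as $n\to\infty$.

*Repeated words.* It remains to treat, in the model on $\Omega$, blocks for which $X'_B$ lies in no $\mathcal S_T$. In such a block, $X'_x=X'_y$ or $X'_x=X_y$ for some $x\ne y$. The first events are $o(1)$-sparse because $X'$ is i.i.d. uniform. The second implies one of

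$$|\zeta'_x|^2\ge(1+\lambda/4)n,\qquad\big|\zeta_x+\sqrt{\lambda+g_x}\,(X_x-X_y)\big|^2<(1+\lambda/4)n.$$

Each of these two families is independent across blocks and has probability $o(1)$. Lemma A.1(a) completes the proof. $\square$

### 4. Proof of Proposition III.3

In the model on $B$, the function $\ln Z^h$ is $C\sqrt{n|B|}$-Lipschitz in $\xi$. Its mean over $\xi$ changes by at most $Cn$ when one $X_x$ changes, because the term $-\xi\cdot X$ has mean zero. Gaussian concentration and McDiarmid's inequality give

$$\mathbb P\big(|\ln Z^h-\mathbb E\ln Z^h|>nt|B|\big)\le4e^{-ct^2|B|}.$$

Combine this with Eq. (B1) for $\mathcal S=\mathcal C^B$, and use that $\Phi_B$ is $C$-Lipschitz in the maximum norm. For fixed $g$ and $h$, we obtain

$$\langle hq\rangle_B\le\Phi_B(h)+C\big(\|g\|_\infty+\|h\|_\infty^2+t+t'\big),\tag{B2}$$

except on a disorder event of probability $8e^{-ct^2|B|}$ and a further event of probability $2e^{-nt'|B|}$.

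Take a net of fields $h$ that are constant on $k$-blocks, with values in $\ell^{-2}\mathbb Z\cap[-w_k,w_k]$. The logarithm of its size is at most $2|B|\ell^{-d}\ln\ell$. Set $t=\ell^{-1.45}$. Since $d\ge3$, this logarithm is negligible compared with $t^2|B|$. Also, $t^2|B|\ge\ell^{0.4}$ when $B$ has side at least $\ell_{k+1}$. A union bound therefore gives Eq. (B2) for all admissible $h$ at once. The rounding error $C\ell^{-2}$ and the term $w_k^2$ are absorbed in $Ct$.

For (a), take $B=\Omega$ and $t'=t$. For (b), take $b=\ell_{k+2}$ and $t'=t+C_1/b$, and transfer the exceptional events by Lemma A.1(b). On a nonexceptional block,

$$\langle hq\rangle_B\le\Phi_B(h)+C(\|g\|_\infty+w_{k+1})$$

for every admissible $h$. Given a field on $\Omega$, apply this inequality to its restriction to each block, translated to $B$. Averaging and using Eq. (8) bounds the cost of the periodic extension. $\square$
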